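# Which Partial Models Can Be Integrated into Model Free Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamar, Di Castro and Meir showed that one kind of prior knowledge, known ratios between transition probabilities, lowers the error of TD(0). We determine what any local partial model is worth to the best model free algorithm, where model free means using $o(S^2)$ bits of memory in an environment with $S$ states. For policy evaluation along a trajectory of a large, dense, randomly drawn chain, we find the optimal mean squared error, including its leading constant, both with and without this memory limit. A model free learner can use only the affine hull of the partial model, and a projected temporal difference algorithm uses it optimally. Model free learning matches model based learning in every environment if and only if the knowledge consists of known ratios and known values of transition rates. Other natural knowledge can lower the model based error by an arbitrarily large factor while giving no first order benefit to any model free algorithm.

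**Keywords:** reinforcement learning, temporal difference, partial model, bounded memory, statistical efficiency

## 1. Introduction

Prior knowledge about an environment is easy to use in model based Reinforcement Learning (RL): one fits the model subject to the known constraints. A model free algorithm stores no model on which to impose them. Tamar et al. (2012) overcame this difficulty for a particular kind of knowledge. If the ratios between the probabilities of several successors of a state are known, an update based on one of them can be replaced by a weighted average over all of them. They proved that this *Integrated Partial Model* (IPM) rule improves tabular TD(0).

Their broader aim was an algorithm with the statistical benefits of a model and the cost of a model free method. An improvement over TD(0) does not tell us whether that aim has been reached. Nor does it tell us whether it can be reached for other knowledge, such as the total probability of a group of transitions, or the independence of two components of the next state.

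We answer both questions for *local* partial models, which place arbitrary analytic constraints on disjoint groups of boundedly many transitions. Following Strehl et al. (2006) and Jin et al. (2018), we call an algorithm model free if its memory is of smaller order than the transition matrix. Nothing else is restricted, so eligibility traces, variance reduction and small replay buffers are all allowed. Our results are as follows.

1. We compute the optimal model free error to leading order, and attain it with $O(S\log S)$ bits. Any further memory up to $o(S^2)$ bits brings no gain. We also compute the optimal error with unlimited memory (Theorem 6).
2. The two errors agree in all environments exactly when the partial model consists of known ratios and known values (Theorem 7). In particular, the IPM rule, applied in batches, is optimal among all algorithms.
3. The optimal model free error depends on the constraints only through their affine hull. Constraints that imply no affine relation have no first order value to any model free learner.

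### 1.1 A High-Level Sketch of the Argument

An efficient estimator corrects each sample by an amount that generally depends on the unknown transition rates. A model free learner cannot remember these rates, which suggests that it is confined to fixed corrections, valid for all rates at once. To prove this for arbitrary algorithms, we cut the trajectory into rounds so short that most edges are not traversed. The score of a round splits into a part with fixed coefficients and a remainder. After thinning the transition counts, the remainder is essentially an inner product of two independent vectors. One is determined by the unknown model and the other by the fresh data. These vectors interact only through the learner's memory before and after the round, and a small memory carries almost no information about their inner product.

### 1.2 Related Work

Without structural knowledge, model free methods attain optimal rates in several tabular problems (Zhang et al., 2020; Khamaru et al., 2021). With such knowledge, gaps are known for particular algorithms (Tu and Recht, 2019) and for learners that see states only through a class of value functions (Sun et al., 2019). The closest work in spirit is that of Cheikhi and Russo (2024). They show in several case studies that least squares TD behaves like a model based estimator over an enlarged model class, because the structure cannot be encoded in a class of value functions. Our learner is told the whole partial model and may use it in any way. The enlargement to the affine hull is forced by memory alone. Fan and Glynn (2026) develop efficiency theory for chains with known structure, without memory limits.

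Time-space lower bounds for computing from random queries appear in Raz and Zhan (2020) and Dinur (2024). Fisher information has been used to study estimation with limited communication (Amari, 1989; Barnes et al., 2020) and limited memory (Wu et al., 2026). Our Lemma 9 is a variant of the correlation estimation bound of Hadar et al. (2019). The subalgebra argument in Lemma 2 follows Nagaoka (2017), who used it to classify families that are both exponential and mixture families; see also Ohara and Ishi (2017). Running TD in phases is an idea of Kearns and Singh (2000).

### 1.3 Organization

Section 2 treats a single group of transitions. Section 3 presents the RL problem, the algorithm and the main theorems. Section 4 proves the lower bounds, Section 5 gives examples, and Section 6 discusses the scope of the results. The appendices contain a concentration lemma and the analysis of the algorithm.

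## 2. Estimation of a Linear Function of Rates with Partial Knowledge

Products and quotients of vectors are taken coordinatewise. Let $a\in(0,\infty)^d$ be an unknown vector of rates. A *cell model* consists of

- a connected, embedded, real analytic submanifold $\mathcal M\subset(0,\infty)^d$, known to contain $a$;
- a smooth, compactly supported probability density $\rho$ on $\mathcal M$, from which $a$ is drawn.

A single point represents full knowledge, and $\mathcal M=(0,\infty)^d$ represents no constraint. Let $\bar a=\mathrm E a$, let $T_a$ be the tangent space at $a$, and put
$$L\triangleq\operatorname{span}\{a-a':a,a'\in\mathcal M\}.$$
Then $T_a\subset L$, and $\bar a+L$ is the affine hull of $\mathcal M$. We use analyticity only to ensure that a linear function which is constant on a nonempty open part of $\mathcal M$ is constant on $\mathcal M$.

Suppose we observe independent counts $Y_k\sim\mathrm{Poisson}(\tau\mu_ka_k)$, with $\tau,\mu_k>0$ known, and want to estimate $\langle f,a\rangle$. For a subspace $W$ and a positive vector $b$, define
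$$q_{W,b}(f)\triangleq\min\Big\{\sum_k b_kg_k^2/\mu_k:\ g-f\perp W\Big\},$$
and let $\Pi_{W,b}f$ be the unique minimizer. It is characterized by $g-f\perp W$ and $bg/\mu\in W$. Thus $\Pi_{W,b}$ is the projection onto $\mu W/b$ that is orthogonal for the weights $b/\mu$. The vector $w=bg/\mu\in W$ satisfies
$$\langle w,f\rangle=\sum_k\mu_kw_k^2/b_k=q_{W,b}(f).\tag{1}$$

With $g=\Pi_{W,b}f$, consider the estimator
$$\langle b,f-g\rangle+\sum_k\frac{g_kY_k}{\tau\mu_k}.\tag{2}$$
Its bias is $\langle b-a,f-g\rangle$, and its variance is $\tau^{-1}\sum_ka_kg_k^2/\mu_k$. For $(W,b)=(L,\bar a)$ it is unbiased on all of $\mathcal M$. The choice $(W,b)=(T_a,a)$ has smaller variance, but requires knowing $a$. We therefore compare
$$q^{\rm none}\triangleq q_{\mathbb R^d,\bar a},\qquad q^{\rm free}\triangleq q_{L,\bar a},\qquad q^{\rm based}\triangleq\mathrm E\,q_{T_a,a}.$$

**Definition 1** *A cell model is a* ratio model *if there are a positive vector $p$ and disjoint blocks $K_1,\dots,K_l\subset\{1,\dots,d\}$ such that $\mathcal M$ is a relatively open subset of*
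$$\{a>0:\ a\text{ is proportional to }p\text{ on each block, and }a_k=p_k\text{ outside the blocks}\}.$$

A block of size one is an unknown rate. Larger blocks correspond to the known sets of Tamar et al. (2012).

**Lemma 2** *For every $\mu$ we have $q^{\rm based}\le q^{\rm free}\le q^{\rm none}$. The first two forms coincide if and only if the cell model is a ratio model.*

**Proof** The vector $f$ is feasible for $(L,\bar a)$, which gives the second inequality. The vector $g=\Pi_{L,\bar a}f$ is feasible for every $(T_a,a)$, and $\mathrm E\sum_ka_kg_k^2/\mu_k=q^{\rm free}(f)$. This gives the first inequality. By uniqueness of minimizers, equality holds for all $f$ exactly when
$$\Pi_{T_a,a}=\Pi_{L,\bar a}\quad\text{almost surely}.\tag{3}$$

In a ratio model $T_a=L$. For every positive $b\in\bar a+L$, the characterization of the minimizer gives
$$(\Pi_{L,b}f)_k=\mu_k\frac{\sum_{j\in K}p_jf_j}{\sum_{j\in K}p_j\mu_j}\quad\text{for }k\text{ in a block }K,\tag{4}$$
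and zero outside the blocks. This does not depend on $b$, so (3) holds.

Conversely, assume (3) and put $\mathcal A=L/\bar a$. Comparing ranges gives $T_a/a=\mathcal A$ almost surely, and comparing dimensions then gives $T_a=L$. Hence $(a/\bar a)\mathcal A=\mathcal A$, so multiplication by $(a-\bar a)/\bar a$ maps $\mathcal A$ into itself. By analyticity, these multipliers span $\mathcal A$ as $a$ ranges over any set of probability one. So $\mathcal A$ is closed under products.

Applying polynomials without constant term, we see that $\mathcal A$ contains the indicator of each nonzero level set of each of its elements. The minimal nonempty sets whose indicators lie in $\mathcal A$ are therefore disjoint, and their indicators span $\mathcal A$. Take them as blocks, with $p=\bar a$. Since $\dim\mathcal M=\dim L$, the manifold is open in $\bar a+L$. ■

Call a smooth tangent vector field on $\mathcal M$ *admissible* if it has compact support in $\{\rho>0\}$. The next lemma is the reason that the affine hull appears in the lower bound.

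**Lemma 3** *There is a linear map assigning to each $\bar w\in L$ an admissible field $w$ with $\mathrm E\,w(a)=\bar w$.*

**Proof** The means of admissible fields form a subspace of $L$. Let $z$ be orthogonal to it. Test against the Euclidean projection of $z$ onto $T_a$, multiplied by a nonnegative cutoff. This shows that $z\perp T_a$ wherever $\rho(a)>0$. Thus $\langle z,\cdot\rangle$ is locally constant there, and so $z\perp L$. The subspace is therefore all of $L$. Choose fields for a basis and extend linearly. ■

## 3. Policy Evaluation with a Partial Model and Bounded Memory

### 3.1 Preliminaries

#### 3.1.1 Notation

Fix a finite list of cell models, a discount factor $\gamma\in(0,1)$ and an exponent $\beta>2$. Positive constants $c,C$ depend only on these. The number of states $S$ tends to infinity, the number of observed transitions is $n=\lfloor S^\beta\rfloor$, and
$$\kappa\triangleq S^2/n,\qquad\varepsilon\triangleq S^{-1/4}.$$
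A quantity is *negligible* if it is $O(S^{-k})$ for every $k$. Unmarked vector norms are Euclidean.

#### 3.1.2 RL Environment

The policy is fixed. Each edge $e=(x,y)$, including $y=x$, has a positive rate $a_e$. Define
$$A_x=\sum_ya_{xy},\qquad P(y|x)=a_{xy}/A_x,\qquad V=(I-\gamma P)^{-1}r,$$
where the reward vector $r\in[-1,1]^S$ is known. Let $\pi$ be the stationary distribution of $P$.

A *partial model* is a partition of the edges into ordered *cells*, each assigned a cell model from the list. A cell may contain edges leaving different states. We write $a_{[i]}$ for the restriction of an array to cell $i$. The vectors $a_{[i]}$ are drawn independently from their densities, so all rates lie in $[\alpha,1/\alpha]$ for a constant $\alpha\in(0,1)$. The partition, the assignment, the rewards and the initial state may vary arbitrarily with $S$.

The process stays at $x_t$ for a time $h_t\sim\mathrm{Exp}(A_{x_t})$ and then moves according to $P$. Equivalently, each edge has an independent Poisson process of rate $a_e$, whose clock runs only while the origin of $e$ is occupied. Observing $h_t$ lets us treat knowledge that links different states. Corollary 8 returns to ordinary discrete time.

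#### 3.1.3 Learners

An *$m$-bit learner* retains $m$ bits between transitions. On observing $(x_t,h_t,x_{t+1})$ it updates them by an arbitrary measurable rule. After $n$ transitions it computes an estimate $\hat V$ from its memory. Its rules may depend on $t$, the rewards, the whole partial model including the densities, and an independent random seed. Define
$$R_m\triangleq\inf\mathrm E\|\hat V-V\|^2,$$
where the infimum is over $m$-bit learners and the expectation includes the rates. Let $R_\infty$ be the infimum without a memory limit. We may always clip $\hat V$ to $[-(1-\gamma)^{-1},(1-\gamma)^{-1}]^S$.

#### 3.1.4 Nominal Quantities

Let $\bar A,\bar P,\bar V,\bar\pi$ be computed from the mean rates $\bar a$. Put $\mu_x=S^2\bar\pi_x/\bar A_x\in[c,C]$, and $\mu_e=\mu_x$ for edges leaving $x$. For $U\in\mathbb R^S$, define the array of temporal differences
$$f^{x,U}_{zy}\triangleq\mathbf 1\{z=x\}\,\frac{r(x)+\gamma U(y)-U(x)}{\bar A_x},\qquad f^x\triangleq f^{x,\bar V}.$$
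The array $f^x$ has at most $S$ nonzero entries, each of size $O(1/S)$. For each of the three forms in Section 2, taken with the model and weights $\mu$ of cell $i$, set
$$\Gamma^\bullet\triangleq\sum_x\sum_iq_i^\bullet\big(f^x_{[i]}\big),\qquad\bullet\in\{{\rm none},{\rm free},{\rm based}\}.\tag{5}$$
These quantities are bounded. The first gives the familiar error without constraints:
$$\kappa\Gamma^{\rm none}=\sum_x\frac{\gamma^2\operatorname{Var}_{\bar P(\cdot|x)}[\bar V]}{n\bar\pi_x}.$$

**Lemma 4** *There is a set $\mathcal G$ of rate arrays, whose complement has negligible probability, such that for $a\in\mathcal G$ and all $x$,*
$$|A_x/\bar A_x-1|+|\pi_x/\bar\pi_x-1|+|V(x)-\bar V(x)|\le C\varepsilon.$$
*Moreover, uniformly over $a\in\mathcal G$, initial states and $B\ge S^{7/4}$, the following fails with negligible probability: the time spent at every $x$ during $B$ transitions is within a factor $1\pm C\varepsilon$ of $B\mu_x/S^2$.*

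**Proof** See Appendix A. ■

### 3.2 The Projected TD Algorithm

A *phase of length $\tau$* gives each state $x$ a time quota $\tau\mu_x$. It ends at the first jump by which all quotas have been used. Let $Y_e$ count the jumps along $e$ that occur within the quota of its origin. Given $a$ and the past, these counts are independent $\mathrm{Poisson}(\tau\mu_ea_e)$ variables.

Put $b=\bar a$, and let $\Pi$ act on each cell as its projection $\Pi_{L,\bar a}$. A phase replaces the current estimate $U$ by
$$U^+(x)=U(x)+\langle b,f^{x,U}-\Pi f^{x,U}\rangle+\sum_e\frac{(\Pi f^{x,U})_eY_e}{\tau\mu_e}.\tag{6}$$
The sum is accumulated online, and each transition changes boundedly many entries. Only $U$, $U^+$ and one clock per state are stored.

Starting from $U=0$, run $N=\lceil C_1\log S\rceil$ short phases and one long phase, of respective lengths
$$\tau_0=\frac1{\kappa\log^2S},\qquad\tau_1=\frac{1-(\log S)^{-1/2}}{\kappa},$$
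where $C_1$ is a large constant. Output the clipped result, or zero if the transitions run out.

For $\Pi=I$, rule (6) is batch TD(0). For a block of known ratios among the successors of one state, $\mu$ is constant on the block, and (4) is exactly the IPM replacement.

The *model based variant* inserts one more short phase before the long one and stores all its counts. It takes $b_{[i]}$ to be a point nearest to $(Y_e/(\tau_0\mu_e))_{e\in i}$ in a fixed compact neighborhood of the support of $\rho$ in $\mathcal M$. In the long phase it uses this $b$ and the projections $\Pi_{T_{b_{[i]}},b_{[i]}}$.

**Proposition 5** *(a) Projected TD can be run with $O(S\log S)$ bits and has risk at most $\kappa(\Gamma^{\rm free}+o(1))$.*

*(b) If $\beta>3$, the model based variant can be run with $O(S^2\log S)$ bits and has risk at most $\kappa(\Gamma^{\rm based}+o(1))$.*

*(c) Suppose that the edges of each cell have a common origin, and that each $\mathcal M$ is invariant under positive scaling. Then both bounds can be attained without observing holding times.*

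**Proof** See Appendix B. ■

### 3.3 Main Results

**Theorem 6** *There is a constant $C_0$ such that, whenever $C_0S\log S\le m=o(S^2)$,*
$$R_m=\frac{S^2}{n}\big(\Gamma^{\rm free}+o(1)\big).$$
*If $\beta>3$ and $C_0S^2\log S\le m\le\infty$, then*
$$R_m=\frac{S^2}{n}\big(\Gamma^{\rm based}+o(1)\big).$$

Proposition 5 gives the upper bounds, and Section 4 proves the lower bounds. We can now classify partial models.

**Theorem 7** *Let $\beta>3$ and $C_0S\log S\le m=o(S^2)$.*

*(a) If every cell model is a ratio model, then $R_m=R_\infty+o(\kappa)$.*

*(b) For every cell model that is not a ratio model, there are environments built from it and from unconstrained edges in which $R_m\ge R_\infty+c\kappa$ as $S\to\infty$.*

*(c) If every cell model has $L=\mathbb R^d$, then $R_m=\kappa(\Gamma^{\rm none}+o(1))$. This risk is attained by batch TD(0), which ignores the constraints.*

**Proof** Parts (a) and (c) follow from Theorem 6, Lemma 2 and (5).

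For (b), Lemma 2 gives an $f$ with $\Delta\triangleq q^{\rm free}(f)-q^{\rm based}(f)>0$ for the weights $\mu\equiv1$. Let $d+1$ divide $S$, and split the states into groups of size $d+1$. For each state $x$ and each group, let the edges from $x$ to the first $d$ members form a cell with the given model. Leave the last edge unconstrained, with mean rate one. Give each group the rewards $(f_1,\dots,f_d,-\langle\bar a,f\rangle)$, after scaling $f$ so that they lie in $[-1,1]$.

Then $\bar Pr=0$, so $\bar V=r$ and $f^x_{xy}=\gamma r(y)/\bar A_x$. Since $\bar A_x\le CS$ and $\mu_x\le C$,
$$\Gamma^{\rm free}-\Gamma^{\rm based}=\sum_x\frac S{d+1}\cdot\frac{\gamma^2\Delta}{\bar A_x^2\mu_x}\ge c.$$
Apply Theorem 6. ■

**Corollary 8** *Suppose each cell constrains only the conditional distribution on a group of successors of one state, as in Proposition 5(c). Then Theorems 6 and 7 hold for learners that observe only the discrete time chain. In particular, for known sets of bounded size, the IPM rule with the schedule of Section 3.2 is optimal to leading order among all learners.*

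**Proof** Hiding the holding times cannot reduce the optimal risk, and Proposition 5(c) supplies the upper bounds. Known sets define ratio models, so the last claim follows from (4) and Lemma 2. ■

## 4. Optimality Proof

### 4.1 An Inner Product Seen Through Two Messages

In the following lemma $\Theta$ represents the unknown model and $\xi$ the fresh data. The variables $Z$ and $Z'$ represent the memory before and after a round.

**Lemma 9** *Let $\xi=(\xi_i)$ be a finite family of independent centered Bernoulli variables. Let $\Theta=(\Theta_i)$ have independent coordinates, and let $\eta_i=\eta_i(\Theta_i)\in[-1,1]$ be centered. Suppose that $Z$ and $Z'$ each take at most $e^M$ values, that $\xi$ is independent of $(\Theta,Z)$, and that $Z'$ is conditionally independent of $\Theta$ given $(Z,\xi)$. Then, for disjoint index sets $I_x$,*
$$\sum_x\mathrm E\Big(\mathrm E\Big[\sum_{i\in I_x}\xi_i\eta_i\,\Big|\,\Theta,Z,Z'\Big]\Big)^2\le2M.$$

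**Proof** Given $Z$, the pair $(\xi,Z')$ is independent of $\Theta$. Put $\hat\xi=\mathrm E[\xi|Z,Z']$. Let $Q(z)$ be the matrix obtained from $\mathrm E[\hat\xi\hat\xi^T|Z=z]$ by keeping only the diagonal blocks $I_x\times I_x$. The quantity to be bounded equals $\mathrm E[\eta^TQ(Z)\eta]$.

Since $\operatorname{Cov}\xi\preceq I/4$, we have $0\preceq Q(z)\preceq I/4$. Write $\mathsf I$ for mutual information. Pinsker's inequality and the independence of the $\xi_i$ give
$$\operatorname{Tr}Q(z)\le\tfrac12\sum_i\mathsf I(\xi_i;Z'|Z=z)\le\tfrac12\mathsf I(\xi;Z'|Z=z)\le M/2.$$

Fix $Q=Q(z)$ and let $G$ be an independent standard Gaussian vector. Under the unconditional law of $\eta$, Hoeffding's lemma yields
$$\mathrm Ee^{\eta^TQ\eta}=\mathrm Ee^{\sqrt2\,\eta^TQ^{1/2}G}\le\mathrm Ee^{G^TQG}=\det(I-2Q)^{-1/2}\le e^{2\operatorname{Tr}Q}\le e^M.$$
By Jensen's inequality, $\mathrm E[\eta^TQ(Z)\eta]\le\log\sum_z\mathrm Ee^{\eta^TQ(z)\eta}\le2M$. ■

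### 4.2 Reduction to Short Rounds

Fix a learner, a value of its seed, and $\delta\in(0,1/2)$. We let $S\to\infty$ first and $\delta\to0$ afterwards. All estimates are uniform over learners and seeds.

Generate the trajectory in $J=\lceil n/B\rceil$ rounds of $B=\lfloor\delta(1-\delta)S^2\rfloor$ transitions, using fresh Poisson processes in each round. Transitions after the $n$th are ignored. Note that
$$J\delta\kappa\to(1-\delta)^{-1}.\tag{7}$$
If some state $x$ is occupied for longer than $\delta\mu_x$ in a round, abort and output zero. By Lemma 4, this changes the risk by a negligible amount.

A round now reads the process of edge $e$ only on $[0,\lambda_e]$, where $\lambda_e=\delta\mu_e$. Let $Y_e\sim\mathrm{Poisson}(\lambda_ea_e)$ be the number of points in this interval. Given the counts, the law of the positions does not depend on $a$.

For an $m$-bit learner, let $Z_j$ consist of the memory and the current state after round $j$, or an absorbing abort symbol. For an unrestricted learner, let $Z_j$ be the count array of round $j$, and replace $\hat V$ by its conditional expectation given all the counts. This does not increase its risk.

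In both cases $\hat V$ is a function of $Z_1,\dots,Z_J$. Also, $Z_j$ is generated from $Z_{j-1}$ and the current counts $Y$ by a kernel that does not depend on $a$, with $Z_0$ constant.

For each $x$, we will choose a vector field $w^x$ with the following properties.

- Its component on cell $i$ is an admissible field of $a_{[i]}$.
- This component vanishes unless the cell contains an edge leaving $x$.
- Both $w^x_{[i]}$ and $\operatorname{div}(\rho_iw^x_{[i]})/\rho_i$ are uniformly $O(1/S)$.

Let $D_x$ denote differentiation along $w^x$, and let $p_a(Z_j|Z_{j-1})$ be the transition probability given $a$. Differentiating the Poisson probabilities gives
$$\sigma_j^x\triangleq D_x\log p_a(Z_j|Z_{j-1})=\mathrm E[s^x\,|\,a,Z_{j-1},Z_j],\qquad s^x\triangleq\sum_e(Y_e-\lambda_ea_e)\frac{w^x_e}{a_e}.\tag{8}$$

The next lemma is a form of the van Trees inequality (Gill and Levit, 1995).

**Lemma 10** *For such fields,*
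$$\mathrm E\|\hat V-V\|^2\ge2\kappa\sum_x\mathrm E\langle w^x,f^x\rangle-\kappa^2\sum_{j=1}^J\sum_x\mathrm E(\sigma_j^x)^2-o(\kappa).$$

**Proof** Put $\Psi_x=\sum_j\sigma_j^x+\sum_i\operatorname{div}(\rho_iw^x_{[i]})/\rho_i$. Integration by parts on each cell gives
$$\mathrm E[(\hat V(x)-V(x))\Psi_x]=\mathrm ED_xV(x).$$
Expanding $\mathrm E(\hat V(x)-V(x)-\kappa\Psi_x)^2\ge0$, we obtain
$$\mathrm E(\hat V(x)-V(x))^2\ge2\kappa\,\mathrm ED_xV(x)-\kappa^2\mathrm E\Psi_x^2.\tag{9}$$

Given $a$, the $\sigma_j^x$ are martingale differences. The divergence terms are independent and centered, and at most $S$ of them are nonzero. Hence
$$\mathrm E\Psi_x^2=\sum_j\mathrm E(\sigma_j^x)^2+O(1/S).$$

Differentiating the Bellman equations $\langle a,f^{z,V}\rangle=0$ gives
$$D_xV=(I-\gamma P)^{-1}u,\qquad u(z)=(\bar A_z/A_z)\langle w^x,f^{z,V}\rangle.$$
Since $\|w^x\|_1=O(1)$, we have $\|u\|_1=O(1/S)$. All entries of $(I-\gamma P)^{-1}-I$ are $O(1/S)$, so $D_xV(x)=u(x)+O(S^{-2})$. By Lemma 4,
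$$\mathrm ED_xV(x)=\mathrm E\langle w^x,f^x\rangle+O(\varepsilon/S).$$
Sum (9) over $x$ and use $\kappa\to0$. ■

### 4.3 The Information Retained in One Round

For an $m$-bit learner, put $\bar w^x=\bar a\,(\Pi f^x)/\mu$, with $\Pi$ the projection of projected TD. On each cell this vector lies in the corresponding space $L$. Let $w^x$ be the field with mean $\bar w^x$ supplied by Lemma 3. Linearity, and the finiteness of the list of cell models, give the required $O(1/S)$ bounds. By (1),
$$\sum_x\mathrm E\langle w^x,f^x\rangle=\sum_{x,e}\frac{\mu_e(\bar w^x_e)^2}{\bar a_e}=\Gamma^{\rm free}.\tag{10}$$

**Lemma 11** *With $M=\log(2^mS+1)$, every round satisfies*
$$\Big(\sum_x\mathrm E(\sigma_j^x)^2\Big)^{1/2}\le\sqrt{\delta\Gamma^{\rm free}}+C\delta+\frac{C\sqrt M}{S}.$$

**Proof** We use the triangle inequality for the norm $(\sum_x\mathrm E(\cdot)^2)^{1/2}$, which conditional expectation does not increase. Write $\mathcal F$ for the sigma-field generated by $(a,Z_{j-1},Z_j)$.

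*Fixed coefficients.* Define $v^x_e=w^x_e-a_e\bar w^x_e/\bar a_e$. This is a centered function of the rates in the cell of $e$, bounded by $C/S$. For each $x$ it is nonzero on at most $CS$ edges. The score splits as
$$s^x=\sum_e(Y_e-\lambda_ea_e)\frac{\bar w^x_e}{\bar a_e}+\sum_e(Y_e-\lambda_ea_e)\frac{v^x_e}{a_e}.\tag{11}$$
By (10), the first sum has norm $\sqrt{\delta\Gamma^{\rm free}}$.

*Thinning.* Write $Y_e=Y'_e+Y''_e$, where, given $a$, the summands are independent Poisson variables with means $\alpha\lambda_e$ and $(a_e-\alpha)\lambda_e$. The array $Y'$ is independent of $(a,Y'',Z_{j-1})$. Given $Y$ and $\mathcal F$, the variable $Y'_e$ is binomial with parameters $Y_e$ and $\alpha/a_e$. Therefore
$$\mathrm E[Y'_e-\alpha\lambda_e\,|\,Y,\mathcal F]=\frac{\alpha}{a_e}(Y_e-\lambda_ea_e).$$
So the second sum in (11) has the same conditional expectation given $\mathcal F$ as $\alpha^{-1}\sum_e(Y'_e-\alpha\lambda_e)v^x_e$.

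*Recentering.* Put
$$\xi_e=\mathbf 1\{Y'_e>0\}-\Pr(Y'_e>0),\qquad\eta^x_e=v^x_e-\mathrm E[v^x_e|Y''].$$
Then
$$\sum_e(Y'_e-\alpha\lambda_e)v^x_e=\sum_e\xi_e\eta^x_e+\sum_e\xi_e\mathrm E[v^x_e|Y'']+\sum_e(Y'_e-\alpha\lambda_e-\xi_e)v^x_e.\tag{12}$$
Each of the last two sums has orthogonal terms. We have $\mathrm E\xi_e^2\le C\delta$ and
$$\mathrm E(Y'_e-\alpha\lambda_e-\xi_e)^2\le\mathrm E[Y'_e(Y'_e-1)]\le C\delta^2.$$

If $e$ lies in cell $i$, then $\mathrm E[v^x_e|Y'']$ depends only on $Y''_{[i]}$. The event $Y''_{[i]}=0$ has probability at least $e^{-C\delta}$. Since $v^x_e$ is centered, its conditional mean is $O(\delta/S)$ on this event, and it is $O(1/S)$ otherwise. Thus $\mathrm E(\mathrm E[v^x_e|Y''])^2\le C\delta/S^2$. There are at most $CS^2$ relevant pairs $(x,e)$, so the last two sums in (12) have norm at most $C\delta$.

*The inner product.* Condition on $Y''$. The vectors $\Theta_i=a_{[i]}$ remain independent, and $\eta^x_e$ is a centered function of its cell's vector, bounded by $C/S$. The array $\xi$ is independent of $(a,Z_{j-1})$. Moreover, $Z_j$ is conditionally independent of $a$ given $(Z_{j-1},\xi)$. The last statement remains true for any subarray of $\xi$, because the other coordinates are independent randomness.

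Classify the relevant pairs $(x,e)$ by two numbers: the position of $e$ in its cell, and the first position in that cell of an edge leaving $x$. There are boundedly many classes. Within a class, each cell contributes at most one term, to a single $x$. Applying Lemma 9 to each class, after rescaling $\eta$, gives
$$\sum_x\mathrm E\Big(\mathrm E\Big[\sum_e\xi_e\eta^x_e\,\Big|\,\mathcal F,Y''\Big]\Big)^2\le\frac{CM}{S^2}.$$
Removing $Y''$ from the conditioning cannot increase the left side. Combining the bounds with (8) proves the lemma. ■

### 4.4 Proof of Theorem 6

If $m=o(S^2)$, Lemma 11 gives
$$\sum_x\mathrm E(\sigma_j^x)^2\le\delta\big(\Gamma^{\rm free}+C\sqrt\delta+o(1)\big)$$
uniformly in $j$. Substituting this, (7) and (10) into Lemma 10 yields
$$R_m/\kappa\ge\Gamma^{\rm free}-C\sqrt\delta-o(1).$$
Since $\delta$ is arbitrary, the first lower bound follows.

For an unrestricted learner, choose on each cell model a smooth cutoff $\chi$ with values in $[0,1]$, compactly supported in $\{\rho>0\}$, such that $\Pr(\chi<1)\le\delta$. For $b$ in the manifold of cell $i$, define
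$$w^x_{[i]}(b)=\chi(b)\,b\,\big(\Pi_{T_b,b}f^x_{[i]}\big)/\mu_{[i]}.$$
The projection is smooth in $(b,\mu)$, so the required $O(1/S)$ bounds hold for each fixed $\delta$. Here $\sigma_j^x=s^x$, and (1) gives
$$\sum_x\mathrm E\langle w^x,f^x\rangle\ge\Gamma^{\rm based}-C\delta,\qquad\sum_x\mathrm E(\sigma_j^x)^2\le\delta\Gamma^{\rm based}.$$
Lemma 10 and (7) now yield $R_\infty/\kappa\ge\Gamma^{\rm based}-C\delta-o(1)$, for every $\beta>2$. Letting $\delta\to0$ and applying Proposition 5 completes the proof. ■

## 5. Examples

In the first two examples, split the states into groups of size $d$. The edges from each state to each group form a cell, and each group has the same reward vector $f$, with $\langle\bar a,f\rangle=0$. As in the proof of Theorem 7(b), the three constants $\Gamma^\bullet$ are proportional to $q^\bullet(f)$ computed with $\mu\equiv1$. Their common factor is bounded away from zero.

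### 5.1 Known Totals

Let $\mathcal M=\{a>0:a_1+a_2=1\}$, with a symmetric density, and let $f=(1,-1)$. The probability of entering each pair of states is known, but its division within the pair is not. We have $\Pi_{L,a}f=(2a_2,-2a_1)$, and so
$$q^{\rm none}(f)=q^{\rm free}(f)=1,\qquad q^{\rm based}(f)=4\,\mathrm E[a_1a_2].$$
The last quantity is arbitrarily small when the density lies near the endpoints. Although the constraint is affine, using it requires remembering which member of each pair is the likely one. Here $A_x=S/2$ is known, so holding times carry no information and the conclusion also holds in discrete time.

### 5.2 Independent Components

Index each group by two bits, which are known to be independent given the current state and the group entered. Thus
$$\mathcal M=\{a>0:a_{00}a_{11}=a_{01}a_{10}\}.$$
This cone spans $\mathbb R^4$. By Corollary 8, batch TD(0) is an optimal model free algorithm for every reward vector.

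Now let $f=(1,-1,-1,1)$. At $a=(1,1,1,1)$ the tangent space is $f^\perp$, so $q_{T_a,a}(f)=0$. Choose densities that are invariant under flipping either bit and that concentrate near this point. Then $q^{\rm based}(f)\to0$ while $q^{\rm free}(f)\to4$. The loss is again arbitrarily large, even though the rates are now almost known in advance.

### 5.3 Symmetries

Suppose the rates are known to be symmetric, $a_{xy}=a_{yx}$, or invariant under a known permutation group of bounded order. Each orbit of edges is then a ratio model with a single block. By (4), projected TD shares each observed transition across its orbit. Theorem 7(a) shows that this form of data augmentation extracts the full statistical value of the symmetry.

## 6. Discussion and Future Work

Tamar et al. (2012) chose known ratios because they permit an unbiased update with smaller variance. Theorem 7 shows that, together with known values, they are the only local constraints that a model free learner can always use in full. For every other local constraint, formula (5) gives the exact price of not storing a model.

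The results concern a Bayes risk for a fixed policy in a dense chain with independent cells of bounded size. Some averaging over environments is needed, since a learner tailored to one environment could have its value function built in. Locality is a real restriction: we do not cover sparse systems with a few globally shared parameters, such as admission control. Passive observation also matters. With a simulator, a learner could examine one state at a time and reuse its memory.

Three questions remain. The first is the optimal risk when $m$ is proportional to $S^2$, between the two regimes of Theorem 6. The second is the classification of overlapping constraints. The third is whether the affine hull plays the same role when the learner must also explore.

## Appendix A. Proof of Lemma 4

The entries of $P$, $\bar P$, $\pi$ and $\bar\pi$ lie in $[\alpha^2/S,\alpha^{-2}/S]$. For a row vector $\nu$ with zero sum, Doeblin's contraction therefore gives
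$$\|\nu P^t\|_\infty\le C(1-\alpha^2)^t\|\nu\|_1/S,\qquad t\ge1.\tag{13}$$

Consider the $3S$ centered linear forms
$$\frac{A_x-\bar A_x}{\bar A_x},\qquad\langle f^x,a-\bar a\rangle,\qquad S\sum_x\frac{\bar\pi_x(a_{xy}-\bar a_{xy})}{\bar A_x}.$$
After grouping by cells, each is a sum of at most $S$ independent terms bounded by $C/S$. Let $\mathcal G$ be the event that all have absolute value at most $\varepsilon$. By Hoeffding's inequality, its complement has probability at most $6Se^{-c\sqrt S}$.

Fix $a\in\mathcal G$. The bound on $A_x$ is immediate. Since $\langle f^x,\bar a\rangle=0$,
$$[(I-\gamma P)(V-\bar V)](x)=(\bar A_x/A_x)\langle f^x,a\rangle=O(\varepsilon),$$
which bounds $V-\bar V$. The vector $\nu=\bar\pi P-\bar\pi$ has zero sum and entries $O(\varepsilon/S)$. Applying (13) to $\pi-\bar\pi=\sum_{t\ge0}\nu P^t$ bounds $\pi-\bar\pi$.

For the occupation times, fix $x$ and put $\phi=\sum_{t\ge0}(P^t\mathbf 1_x-\pi_x\mathbf 1)$. Then $\phi-P\phi=\mathbf 1_x-\pi_x\mathbf 1$, and (13) shows that $\phi=\mathbf 1_x+O(1/S)$ entrywise. The number of departures from $x$ in $B$ transitions is
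$$B\pi_x+\sum_{t<B}\big(\phi(x_{t+1})-P\phi(x_t)\big)+O(1).$$
The martingale increments are bounded by $C$ and have conditional variances at most $C/S$. By the martingale Bernstein inequality (Freedman, 1975), the sum exceeds $\varepsilon B/S$ in absolute value with probability at most $2e^{-c\varepsilon^2B/S}\le2e^{-cS^{1/4}}$.

Given the sequence of states, the holding times at $x$ are independent $\mathrm{Exp}(A_x)$ variables. Bernstein's inequality gives a bound of the same form for a relative deviation of $\varepsilon$ in their sum. Finally, $\pi_x/A_x=(1+O(\varepsilon))\mu_x/S^2$. A union bound over $x$ finishes the proof. ■

## Appendix B. Proof of Proposition 5

Outputs are clipped, so events of negligible probability make a negligible contribution to the risk. Fix $a\in\mathcal G$. By Lemma 4, a phase of length $\tau\ge\tau_0$ takes at most $(1+C\varepsilon)\tau S^2$ transitions, except with negligible probability. For large $S$, both algorithms thus finish within $n$ transitions. We first analyze them with no time limit and exact arithmetic.

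### B.1 The Short Phases

Let $U_k$ be the estimate after $k$ phases, and put $u_k=U_k-V$. Since (2) is unbiased, rule (6) gives
$$u_{k+1}=Hu_k+\zeta_k,\qquad H=I+\operatorname{diag}(A/\bar A)(\gamma P-I),$$
where $\zeta_k$ has conditional mean zero.

For $z\in\mathbb R^S$, the array $F=\sum_xz_xf^{x,U_k}$ satisfies $\|F\|^2\le C\|z\|^2(1+\|u_k\|^2)/S$. The projection $\Pi$ has bounded norm, so the conditional variance of $\langle z,\zeta_k\rangle$ is at most $C\|F\|^2/\tau_0$. Hence, for $k<N$,
$$\operatorname{Cov}(\zeta_k\,|\,\text{past})\preceq\frac{C(1+\|u_k\|^2)}{\tau_0S}\,I.\tag{14}$$

The norm $\|z\|_\pi^2=S\sum_x\pi_xz_x^2$ is uniformly equivalent to the Euclidean norm, and $P$ is nonexpansive in it. Therefore $\|H\|_\pi\le\gamma+C\varepsilon$. Put $\theta=(1+\gamma)/2$. Since $\tau_0\to\infty$, (14) implies for large $S$ that
$$\mathrm E\|u_{k+1}\|_\pi^2\le\theta^2\,\mathrm E\|u_k\|_\pi^2+C/\tau_0.$$
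It follows that
$$\mathrm E\|u_k\|^2\le C(S\theta^{2k}+1/\tau_0),\qquad k\le N.\tag{15}$$

One more multiplication by $H$ averages out most of this error. The diagonal entries of $H$ are $O(\varepsilon)$ and the others are $O(1/S)$. Its Frobenius norm thus satisfies $\|H\|_F^2\le C\sqrt S$, and so $\|H^j\|_F^2\le C\theta^{2j}\sqrt S$ for $j\ge1$. The terms of
$$Hu_N=H^{N+1}u_0+\sum_{k<N}H^{N-k}\zeta_k$$
are orthogonal in mean square. Using (14) and (15),
$$\mathrm E\|Hu_N\|^2\le CNS\theta^{2N}+\frac C{\tau_0\sqrt S}=o(\kappa),\tag{16}$$
provided $C_1$ is large enough that $\theta^{2N}\le n^{-2}$.

### B.2 The Long Phase

By (16), the final error is
$$\mathrm E\|u_{N+1}\|^2=o(\kappa)+\frac1{\tau_1}\mathrm E\sum_{x,e}\frac{a_e}{\mu_e}(\Pi f^{x,U_N})_e^2.$$
We have $\sum_x\|f^x\|^2\le C$. By (15) and Lemma 4,
$$\mathrm E\sum_x\|f^{x,U_N}-f^x\|^2\le\frac CS\,\mathrm E\|U_N-\bar V\|^2=o(1).$$
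Consequently, uniformly over $a\in\mathcal G$,
$$\mathrm E\|u_{N+1}\|^2=\kappa\Big(\sum_{x,e}\frac{a_e}{\mu_e}(\Pi f^x)_e^2+o(1)\Big).\tag{17}$$
Averaging over $a$ gives the risk bound in (a).

### B.3 The Model Based Variant

Put $\omega=\log S/\sqrt{\tau_0}$. Poisson tail bounds show that $\|b_{[i]}-a_{[i]}\|\le C\omega$ for all cells, except with negligible probability. We work on this event, which is determined before the long phase.

On a compact part of an embedded smooth manifold, the distance from $a_{[i]}-b_{[i]}$ to $T_{b_{[i]}}$ is at most $C\|a_{[i]}-b_{[i]}\|^2$. The bias that (2) adds at state $x$ is therefore at most
$$C\omega^2\|f^{x,U_N}\|_1\le C\omega^2(1+\|u_N\|).$$
The expected squared norm of the bias vector is at most $CS\omega^4=CS^5\log^8S/n^2$. This is $o(\kappa)$ when $\beta>3$.

The projections $\Pi_{T_b,b}$ are uniformly continuous on the relevant compact sets. So the upper bound (17) holds with $\Pi$ acting on cell $i$ as $\Pi_{T_{a_{[i]}},a_{[i]}}$. Averaging over $a$ gives the risk bound in (b).

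### B.4 Finite Precision

Except with negligible probability, all counts in each phase of length $\tau$ are at most $C\tau$. Each update is then an affine map of $U$ whose offset and operator norm, both in the maximum norm, are bounded by $C$. The same holds for its partial sums.

Over $O(\log S)$ phases, stored values and rounding errors thus grow by at most a polynomial factor. Words of $O(\log S)$ bits suffice to make the final rounding error at most $n^{-2}$. On overflow the algorithm outputs zero.

Rounding the clocks matters only if a Poisson point lies within the accumulated rounding error of a quota. With $O(\log S)$ bits, this can be given probability at most $n^{-2}$. Projected TD stores $O(S)$ words. The model based variant stores $S^2$ further counts, from which $b$ can be recomputed.

### B.5 Discrete Time

Under the assumptions of (c), the learner draws an artificial holding time from $\mathrm{Exp}(\bar A_x)$ at each visit to $x$. It then observes exactly the process with rates $a'_{xy}=a_{xy}\bar A_x/A_x$.

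These rates satisfy the partial model and give the same $P$ and $V$. For $a\in\mathcal G$ they differ from $a$ by a factor $1+O(\varepsilon)$. Hence, for large $S$, they lie in the chosen compact neighborhoods and satisfy the conclusions of Lemma 4. Sections B.1 to B.4 use no other properties of the rates. Replacing $a$ by $a'$ changes the resulting bounds by $o(\kappa)$, which proves (c). ■
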